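\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\title{\bfseries Verification Ratchets and the Time--Budget Law\\ for Escaping Wrong Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta showed that a majority-updated register of $N$ slots needs a pulse of $N\log2+O(\sqrt N)$ random checks to escape a unanimous error. We determine how far this cost can fall when both the update rule and the checking policy are optimized, provided the rule does not know the true value. With an expected budget of $K$ checks, where $1\ll K\ll N$, the least expected recovery time is
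\[
N\log N+\bigl((3\log3)^2+o(1)\bigr)N^2/K.
\]
Thus $o(N)$ checks suffice for recovery in asymptotically the time needed to visit every slot. The lower bound covers all response functions and all adaptive policies. The matching rule is a ratchet whose gates change type at error fractions $1/4$ and $3/4$. A predetermined schedule achieves the same order. We also identify when no saving is possible. Every monotone rule needs $(1-o(1))N\log2$ checks under a deadline $o(N^{3/2})$, and this threshold is sharp. For rules that sample $m$ reports, we locate the threshold within a factor $\sqrt{\log N}$.
\end{abstract}

\section{Introduction}
An update rule that does not know the truth must serve two opposite purposes. A drift that removes errors when the true value is $0$ creates errors when it is $1$. Majority updating accepts this conflict: verification carries the population halfway, and reinforcement completes the recovery. The ordinary updates are also noisy, however, and noise moves the population in both directions. A rule could let the noise do the carrying and use verification only to retain the progress.

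We study this possibility under the update contract of Gupta~\cite{gupta}. Each update overwrites one uniformly chosen slot of a binary register. An ordinary update writes the output of a \emph{reader}, and a check writes the true value. For a self-reinforcing reader that treats the labels symmetrically, Gupta's pulse costs $N\log(2x_0)+O(\sqrt N)$ checks from an initial wrong fraction $x_0>1/2$. The leading term does not depend on the strength of reinforcement. We ask whether any reader and schedule can reduce it, and how much time a reduction requires.

Our main result is the asymptotically exact answer. Let $T_N(K)$ be the least expected recovery time with an expected budget of $K$ checks. If $K\to\infty$ and $K=o(N)$, then
\begin{equation}
T_N(K)=N\log N+\bigl(\Gamma(x_0)^2+o(1)\bigr)\frac{N^2}{K},
\label{eq:headline}
\end{equation}
where
\begin{equation}
\Gamma(y)=\int_{1/2}^{y}\min\left\{\frac1{x(1-x)},\ \frac2{x\sqrt{1-x}}\right\}dx.
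\label{eq:gamma}
\end{equation}
The two branches meet at $x=3/4$. For $y=1$ they contribute $\log3$ and $2\log3$, so $\Gamma(1)=3\log3$. From a unanimous error, the optimal budget is therefore about $10.86\,N/\log N$ at time $2N\log N$, and about $10.86\sqrt N$ at time $N^{3/2}$.

Two further results show what the saving depends on. It does not require a scheduler that observes the register: predetermined check times achieve~\eqref{eq:headline} up to a constant factor in the second term. It does require a reader whose drift changes sign many times. For readers without that property, the leading term of the pulse budget is optimal among all fast policies.

\section{Earlier work and contribution boundary}
The model and the benchmark come from Gupta~\cite{gupta}. That paper fixes the reader, proves a deterministic minimum-fuel law, and finds the stochastic critical window of one pulse. It does not optimize over readers or over stochastic policies. It traces the scheduling of directed replacements to Kumar, Sahasrabudhe, and Moharir~\cite{kumar}.

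Checking at a constant rate $u$ is the biased opinion dynamics of Anagnostopoulos et al.~\cite{anag}. They prove an $O(u^{-1}N\log N)$ recovery time for the voter rule, and an exponential lower bound for neighborhood majority on dense graphs at small bias. For a fully mixed register and $N^{-2}\ll u\ll1$, Theorem~\ref{thm:blind} shows that the optimum over readers is $\Theta(N\log N+u^{-1/2}N)$.

The closest lower bound is that of Becchetti et al.~\cite{becchetti}. With a bounded number of stubborn sources, every memoryless sequential rule needs $\Omega(N^2)$ expected updates, even if it sees the whole population. We borrow their idea of comparing the two directions of one birth--death chain. A check, unlike a stubborn source, can force a transition that the rule forbids, so their bound does not hold here. The new step in our lower bound is a sharp local inequality that accounts for forced transitions. D'Archivio and Vacus~\cite{darchivio} treat a bounded number of samples by finding an interval on which a polynomial drift has one sign. Section~\ref{sec:rigid} applies that idea to many intervals at once, with a check budget.

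Submartingale verification and conductance formulas for passage times~\cite{lp} are standard. Retaining favorable fluctuations with barriers is the principle of an information ratchet, as in Toyabe et al.~\cite{toyabe}. The degree reduction in Proposition~\ref{prop:classes} is of the type known from Newman and Rivlin~\cite{nr}. Our contribution is the law~\eqref{eq:headline}, its counterpart without feedback, and the deadline thresholds for restricted readers.

\section{A verification model with an arbitrary reader}
Let $J_t\in\{0,\ldots,N\}$ count the slots holding $1$ after $t$ updates. A reader is a vector $(g_0,\ldots,g_N)\in[0,1]^{N+1}$ with $g_0=0$ and $g_N=1$. In state $j$, an ordinary update writes $1$ with probability $g_j$, independently of its uniform target. The probabilities of moving up and down are
\[
A_j=(1-j/N)g_j,\qquad D_j=(j/N)(1-g_j).
\]
The drift is $f_j=A_j-D_j=g_j-j/N$. A check writes the true value $\sigma\in\{0,1\}$ to a uniform target.

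The reader may depend on $N$, the initial error fraction, and the budget, but not on $\sigma$. Without this restriction it could simply write the truth. It is \emph{symmetric} if $g_{N-j}=1-g_j$, in which case it coincides with the wrong-write response of~\cite{gupta}. Our constructions are symmetric, while our lower bounds do not assume symmetry. A reader is \emph{monotone} if $g_j$ is nondecreasing. It is an \emph{$m$-report reader} if $g_j=g(j/N)$ for
\begin{equation}
g(x)=\sum_{i=0}^m a_i\binom mi x^i(1-x)^{m-i},\qquad 0\le a_i\le1.
\label{eq:bern}
\end{equation}

Fix $x_0\in(1/2,1]$ and let $i_0=\lfloor Nx_0\rfloor$ slots be wrong initially. Thus $J_0=i_0$ if $\sigma=0$, and $J_0=N-i_0$ if $\sigma=1$. Before each target is drawn, a \emph{policy} decides whether that update is a check. It may use $\sigma$, the entire history, and randomization. Let $\tau$ be the first time all slots are correct, and let $\kappa$ be the number of checks up to that time. Time counts updates of both kinds.

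A reader and policy attain $(K,T)$ \emph{in mean} if $\E\kappa\le K$ and $\E\tau\le T$ for both values of $\sigma$. They attain it \emph{with risk} $\delta\in(0,1)$ if $\kappa\le K$ always and $\Prob(\tau>T)\le\delta$ for both values. The quantity $T_N(K)$ is the infimum of the $T$ for which $(K,T)$ is attainable in mean.

\subsection{Edge prices}
For $1\le e\le N$, edge $e$ joins states $e-1$ and $e$. Put
\[
\alpha_e=\frac Ne,\qquad \beta_e=\frac N{N-e+1},\qquad \mu_e=\alpha_e+\beta_e.
\]
Crossing edge $e$ by checks alone costs $\alpha_e$ checks on average downward and $\beta_e$ upward.

Given a price $\theta>0$ for one unit of time, call nonnegative sequences $(d_e)$ and $(w_e)$ \emph{admissible} if, for $1\le e\le N$,
\begin{align}
&d_e\le\alpha_e, && D_ed_e-A_ed_{e+1}\le\theta, && d_e=0\ \text{ if }e>i_0,\label{eq:down}\\
&w_e\le\beta_e, && A_{e-1}w_e-D_{e-1}w_{e-1}\le\theta, && w_e=0\ \text{ if }e\le N-i_0.\label{eq:up}
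\end{align}
Here $d_{N+1}=w_0=0$. Their \emph{value} is $V=\frac12\sum_e(d_e+w_e)$.

\begin{lemma}[Price certificate]
\label{lem:price}
Suppose a reader has admissible prices of value $V$.
\begin{enumerate}
\item[(a)] If it attains $(K,T)$ in mean, then $K+\theta T\ge V$.
\item[(b)] If it attains $(K,T)$ with risk $\delta$, then $K+\theta T\ge(1-\delta)V$.
\item[(c)] If in (b) all prices are at most $2$, then $K+\theta T\ge V-2\sqrt{T/(1-\delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\sigma=0$, and set $W(j)=\sum_{e\le j}d_e$ and $V_0=W(i_0)$. Then $W(0)=0$ and $0\le W\le V_0$. By~\eqref{eq:down}, a check lowers $W$ by at most $1$ in conditional mean, and an ordinary update lowers it by at most $\theta$. Hence
\[
W(J_t)+\theta t+(\text{number of checks up to time }t)
\]
is a submartingale starting at $V_0$. Stopping at $\tau\wedge t$ and letting $t\to\infty$ gives (a) with $V_0$ in place of $V$. Stopping at $\tau\wedge\lfloor T\rfloor$ gives $V_0\le\delta V_0+K+\theta T$, as required for (b).

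At the latter time, the martingale part of $W(J_t)$ has second moment at most $4T$ under the hypothesis of (c). On $\{\tau\le T\}$ it is at most $K+\theta T-V_0$. If this number is negative, then $(1-\delta)(V_0-K-\theta T)^2\le4T$.

For $\sigma=1$ use $W(j)=\sum_{e>j}w_e$. Averaging the two bounds proves each assertion.
\end{proof}

\section{A lower bound for every reader and policy}
A reader can make an edge cheap in one direction. We show that it cannot make a long sequence of edges cheap in both. Define
\[
C_e=\min\{\mu_e,4\alpha_e,4\beta_e\}.
\]
As $e/N\to x\in[1/2,1)$, the quantity $\sqrt{\mu_eC_e}$ tends to the integrand in~\eqref{eq:gamma}.

\begin{theorem}[Universal time--budget bound]
\label{thm:lower}
Fix $y\in(1/2,x_0)$. For all large $N$ and all $\theta\in(0,1]$, every reader has admissible prices with
\begin{equation}
V\ge2\Gamma(y)N\sqrt\theta+\theta N\log N-O_y(1+\theta N).
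\label{eq:value}
\end{equation}
Consequently, if $K\to\infty$ and $K=o(N)$, every pair attainable in mean satisfies
\begin{equation}
T\ge N\log N+\bigl(\Gamma(x_0)^2-o(1)\bigr)N^2/K.
\label{eq:lowermean}
\end{equation}
For fixed $\delta$, every such pair attainable with risk $\delta$ satisfies
\begin{equation}
T\ge(1-\delta)N\log N+\bigl((1-\delta)^2\Gamma(x_0)^2-o(1)\bigr)N^2/K.
\label{eq:lowerrisk}
\end{equation}
\end{theorem}

\begin{proof}
On the edges where~\eqref{eq:down} and~\eqref{eq:up} do not prescribe zero, define recursively
\begin{align*}
d_e&=\min\{\alpha_e,\tilde d_e\}, & \tilde d_e&=(\theta+A_ed_{e+1})/D_e,\\
w_e&=\min\{\beta_e,\tilde w_e\}, & \tilde w_e&=(\theta+D_{e-1}w_{e-1})/A_{e-1}.
\end{align*}
Division by zero gives $+\infty$. These prices are admissible and depend continuously on the reader. In proving~\eqref{eq:value} we may therefore assume $0<g_j<1$ for $0<j<N$.

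Let $h=\lceil(1-y)N\rceil$ and $E=\{h+1,\ldots,N-h\}$. For large $N$ we have $N-i_0<h<N-h<i_0$. For $h\le j\le N-h$, put
\[
q_j=\frac{D_jw_j+\theta(1-g_j)}{D_jw_j+A_jd_{j+1}+\theta}\in[0,1].
\]
The denominator equals both $D_j(w_j+\tilde d_j)$ and $A_j(d_{j+1}+\tilde w_{j+1})$. Also $1-g_j=\alpha_jD_j$ and $g_j=\beta_{j+1}A_j$. Use the first form for $q_e$ and the second for $1-q_{e-1}$. For $e\in E$ this gives
\begin{equation}
\Delta_e:=q_e-q_{e-1}
=\frac{w_e+\theta\alpha_e}{w_e+\tilde d_e}+\frac{d_e+\theta\beta_e}{d_e+\tilde w_e}-1.
\label{eq:identity}
\end{equation}

Write $s_e=d_e+w_e$. Call a price \emph{capped} if it is strictly smaller than its tilded version. There are four cases.
\begin{enumerate}
\item If neither price is capped, then $\Delta_e=\theta\mu_e/s_e$. Hence $s_e+C_e\Delta_e\ge2\sqrt{\theta\mu_eC_e}$.
\item If only $w_e$ is capped, then $w_e=\beta_e$ and $\Delta_e\ge-d_e/s_e$. Since $s_e^2\ge4\beta_ed_e\ge C_ed_e$, we have $s_e+C_e\Delta_e\ge0$.
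\item If only $d_e$ is capped, then $d_e=\alpha_e$ and $\Delta_e\ge-w_e/s_e$. Since $s_e^2\ge4\alpha_ew_e\ge C_ew_e$, the same conclusion holds.
\item If both are capped, then $s_e=\mu_e\ge C_e$ and $\Delta_e\ge-1$. Again $s_e+C_e\Delta_e\ge0$.
\end{enumerate}
In the last three cases $s_e\ge1$. With $\omega=\max_{e\in E}2\sqrt{\theta\mu_eC_e}=O_y(\sqrt\theta)$, every $e\in E$ therefore satisfies
\begin{equation}
(1+\omega)s_e+C_e\Delta_e\ge2\sqrt{\theta\mu_eC_e}.
\label{eq:local}
\end{equation}

On $E$ we have $C_e\le8$, and consecutive values of $C_e$ differ by $O_y(1/N)$. Since $0\le q_j\le1$, summation by parts gives $\sum_EC_e\Delta_e=O_y(1)$. A Riemann sum gives $\sum_E\sqrt{\mu_eC_e}=2N\Gamma(y)+O_y(1)$. Summing~\eqref{eq:local} now yields
\[
\tfrac12\sum_{e\in E}s_e\ge2\Gamma(y)N\sqrt\theta-O_y(1+\theta N).
\]
For $e\le h$, the bounds $D_e\le1/\alpha_e$ and $\theta\le1$ imply $d_e\ge\theta\alpha_e$. Likewise $w_e\ge\theta\beta_e$ for $e>N-h$. These edges add at least $\theta N\sum_{i\le h}1/i\ge\theta N\log N-O_y(\theta N)$ to $V$, proving~\eqref{eq:value}.

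Apply Lemma~\ref{lem:price}(a) with $\sqrt\theta=K/(\Gamma(y)N)$. The result is
\[
T\ge N\log N+\Gamma(y)^2N^2/K-O_y(N^2/K^2+N).
\]
The error is $o(N^2/K)$, and letting $y\uparrow x_0$ gives~\eqref{eq:lowermean}. Part (b), with $\sqrt\theta=K/((1-\delta)\Gamma(y)N)$, gives~\eqref{eq:lowerrisk} in the same way.
\end{proof}

The bounded quantity $q_j$ increases along uncapped edges and can decrease only at capped ones. The three terms in $C_e$ are the least costs per unit decrease in cases 2--4. The construction below uses the cheapest case at each location.

\section{Gated readers and the exact tradeoff}
\subsection{Blocks and gates}
A \emph{block} is a set of at least two consecutive states $\{b,\ldots,b'-1\}$ with $N/2<b<b'\le N$. Its \emph{internal edges} are $b+1,\ldots,b'-1$, and its \emph{gates} are the edges $b$ and $b'$. Choose conductances $c_e>0$ on the internal edges and a \emph{leak} $\gamma\ge0$. For this block only, set $c_b=0$ and $c_{b'}=\gamma$. On its states define
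\begin{equation}
\rho_j=\alpha_jc_j+\beta_{j+1}c_{j+1},\qquad g_j=\beta_{j+1}c_{j+1}/\rho_j.
\label{eq:block}
\end{equation}
Then
\begin{equation}
D_j=\frac{c_j}{\rho_j},\qquad A_j=\frac{c_{j+1}}{\rho_j},\qquad
M:=\sum_{j=b}^{b'-1}\rho_j=\sum_{e\text{ internal}}\mu_ec_e+\beta_{b'}\gamma.
\label{eq:mass}
\end{equation}
Ordinary updates cannot leave the block downward. They can leave it upward only if $\gamma>0$.

Give edge $e$ the length $\ell_e=\sqrt{\mu_e}\ge1$, so that $\sum_{e=1}^N\ell_e\le4N$. The \emph{length} $R$ of a block is the total length of its internal edges.

\subsection{Attaining the lower bound}
\begin{theorem}[Exact time--budget law]
\label{thm:main}
If $K\to\infty$ and $K=o(N)$, then~\eqref{eq:headline} holds. A symmetric reader attains the right-hand side in mean, and also with any fixed risk $\delta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, only the construction is needed. Fix $\eps>0$, write $\Gamma=\Gamma(x_0)$, and set
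\[
\sqrt\theta=\frac K{(1+\eps)\Gamma N},\qquad z=\min\{i_0,\ N-\lceil\theta^{3/4}N\rceil\}.
\]
Then $\theta\to0$ and $N\sqrt\theta\to\infty$. For $N/2<e\le z$ we have $\alpha_e\le2$ and $\beta_e\le\theta^{-3/4}$, so $\ell_e=o(\theta^{-1/2})$ uniformly.

\emph{The reader.} Set $g_j=1$ for $j\ge z$. Divide the states $N/2<j<z$ into a zone below $3N/4$ and a zone at or above $3N/4$. The second zone is empty if $x_0\le3/4$, and each nonempty zone has $\Theta(N)$ states. Partition each zone into blocks from the bottom. End a block starting at $b$ when its length first reaches
\[
\sqrt{\mu_b/\theta}\quad\text{in the first zone},\qquad
\sqrt{\alpha_b/\theta}\quad\text{in the second}.
\]
Merge any remainder into the last block of its zone. Apart from at most two merged blocks, every length is $1+o(1)$ times its target. All blocks have length $\Theta(\theta^{-1/2})$ and contain $o(N)$ states.

Use~\eqref{eq:block} with $c_e=1/\ell_e$ on internal edges. Blocks in the first zone are \emph{closed}, with $\gamma=0$. Blocks in the second are \emph{leaky}, with $\gamma=1/R$. In both cases $M=R+\beta_{b'}\gamma$. Extend the reader to $j\le N/2$ by symmetry.

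\emph{The policy.} Consider states above $N/2$. If $\sigma=0$, check at the bottom state of each block and at every $j\ge z$. If $\sigma=1$, check at the top state of each closed block. Use ordinary updates elsewhere. Below $N/2$, apply the reflection $(j,\sigma)\mapsto(N-j,1-\sigma)$. If $N$ is even, also check at $N/2$.

\emph{The cost of one block.} The total cost for $\sigma=0$ is the sum of the passage costs from $e$ to $e-1$ over $e\le i_0$. Each passage in the lower half is the reflection of an upward passage in the upper half with $\sigma=1$. Thus each block is charged for its internal edges in both directions, its lower gate downward, and its upper gate upward.

Let $k_e$ and $t_e$ be the expected numbers of checks and ordinary updates in the downward passage across $e$. At either gate, $k_e=\alpha_e$ and $t_e=0$. On an internal edge, first-step analysis gives
\begin{equation}
D_ek_e=A_ek_{e+1},\qquad D_et_e=1+A_et_{e+1}.
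\label{eq:passage}
\end{equation}
By~\eqref{eq:mass}, the solution is
\[
k_e=\ell_e\gamma\alpha_{b'},\qquad t_e=\ell_e\sum_{j=e}^{b'-1}\rho_j.
\]
The upward passage across an internal edge uses no checks. The corresponding recursion, started from $D_b=0$, gives $\ell_e\sum_{j=b}^{e-1}\rho_j$ expected updates. The internal edges therefore take $RM$ ordinary updates in the two directions together. The upper gate takes $\beta_{b'}$ checks in a closed block, and $M/\gamma=RM$ ordinary updates in a leaky block. The totals are as follows.
\begin{center}
\begin{tabular}{lcc}\toprule
Block & Expected checks & Expected ordinary updates\\\midrule
Closed & $\alpha_b+\beta_{b'}$ & $R^2$\\
Leaky & $\alpha_b+\alpha_{b'}$ & $2R^2+2\beta_{b'}$\\\bottomrule
\end{tabular}
\end{center}

\emph{Summation.} For an unmerged closed block the expected number of checks is asymptotic to $\mu_b\sim\sqrt{\theta\mu_b}\,R$. For an unmerged leaky block it is asymptotic to $2\alpha_b\sim\sqrt{4\theta\alpha_b}\,R$. Uniformly in both cases, this equals
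\[
(1+o(1))\sqrt\theta\sum_{e\text{ internal}}\sqrt{\mu_eC_e}.
\]
The expected number of ordinary updates is $(1+o(1))/\theta$ times as large. The singularity in~\eqref{eq:gamma} is integrable and $\sqrt{\mu_eC_e}=O(\sqrt{\beta_e})$ for $e>N/2$, so
\[
\sum_{N/2<e\le i_0}\sqrt{\mu_eC_e}=(\Gamma+o(1))N.
\]

The merged blocks and the central state add $O(1)$ checks and $O(1/\theta)$ ordinary updates. The initial descent from $i_0$ to $z-1$ adds $O(1+\theta^{3/4}N)$ checks. The final descent from $N-z$ to $0$ takes $\sum_{e\le N-z}N/e\le N\log N+N$ updates. Therefore
\[
\E\kappa\le(\Gamma+o(1))N\sqrt\theta=\frac{(1+o(1))K}{1+\eps},\qquad
\E\tau\le N\log N+\bigl((1+\eps)\Gamma^2+o(1)\bigr)\frac{N^2}K.
\]
The costs for $\sigma=1$ are identical. Since $\eps$ was arbitrary, \eqref{eq:headline} follows.

\emph{A hard budget.} Successive block passages are independent by the strong Markov property. During each one, the expected remaining cost from any reachable state is $O(1)$ checks and $O(1/\theta)$ updates. A nonnegative additive cost whose expected remainder is always at most $B$ has second moment at most $2B^2$, as one sees by expanding the square and conditioning. There are $O(K)$ blocks. The initial and final descents are sums of independent geometric variables, with variances $O(K)$ and $O(N^2)$. Hence
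\[
\operatorname{Var}\kappa=O(K),\qquad
\operatorname{Var}\tau=O(K/\theta^2+N^2)=o(N^4/K^2).
\]
By Chebyshev's inequality, with probability $1-o(1)$ we have both $\kappa\le K$ and $\tau\le\E\tau+\eps N^2/K$. Ending verification after $K$ checks gives the assertion with risk $\delta$.
\end{proof}

The values $0$ and $1$ at the gates are not essential. Replacing $g_j$ by $(1-\eta)g_j+\eta j/N$ puts every interior value in $(0,1)$, as in the finite-population model of~\cite{gupta}. For fixed $N$, the costs above are continuous as $\eta\downarrow0$, because the correct consensus is reachable from every state under the stated policy.

\section{Recovery without feedback}
The preceding policy checks exactly when the register reaches a gate. We can dispense with this observation by making the register spend a constant fraction of its time there.

\begin{theorem}[Constant rates and predetermined schedules]
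\label{thm:blind}
\leavevmode
\begin{enumerate}
\item[(a)] Let each update independently be a check with probability $u$, where $u\to0$ and $N^2u\to\infty$. The infimum over readers of $\max_\sigma\E\tau$ is $\Theta(N\log N+N/\sqrt u)$.
\item[(b)] Fix $\delta$, and let $K\to\infty$ with $K=o(N)$. There are a symmetric reader and a deterministic list of at most $K$ check times, the same for both values of $\sigma$, that attain
\[
T=N\log N+O_\delta(N^2/K)
\]
with risk $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bound in (a), put $T=\max_\sigma\E\tau$. Wald's identity gives $\E\kappa\le uT$. Lemma~\ref{lem:price}(a) and~\eqref{eq:value}, with $\theta=u$, give
\[
T\ge\tfrac12N\log N+(\Gamma(y)-o(1))N/\sqrt u.
\]

For the upper bound, assume $u\le1/2$ and put $r=3/\sqrt u$ and $z=N-\lfloor uN/4\rfloor$. Then $r=o(N)$, and $\mu_e\le2+4/u\le r^2$ for $N/2<e\le z$. Greedy partitioning, with the remainder merged, divides the states $N/2<j<z$ into $O(N/r)$ blocks with $r\le R\le4r$.

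In each block take $\gamma=1/r$, $c_{b+1}=r/\mu_{b+1}$, and $c_e=1/\ell_e$ on the other internal edges. Set $g_j=1$ for $j\ge z$ and extend by symmetry. Since $\ell_{b+1}\le r$ and $\beta_{b+1}\ge\alpha_{b+1}$,
\[
\sum_{e\text{ internal}}1/c_e\le4r,\qquad M\le6r,\qquad \rho_b\ge r/2.
\]

For $\sigma=0$, let $t_j$ now denote the expected total time from $j$ to $j-1$. It satisfies
\begin{equation}
\bigl[(1-u)D_j+uj/N\bigr]t_j=1+(1-u)A_jt_{j+1}.
\label{eq:blind}
\end{equation}
For $j\ge z$ we have $A_j\le u/4$, so $t_j\le2/u+t_{j+1}/2$. As $t_N=1/u$, it follows that $t_j\le4/u\le r^2$.

Within a block, multiply~\eqref{eq:blind} by $\rho_j$. On internal edges this gives $c_et_e\le2\rho_e+c_{e+1}t_{e+1}$. At the bottom it gives $u(b/N)\rho_bt_b\le\rho_b+c_{b+1}t_{b+1}$. Both left-hand sides are therefore at most $2M+t_{b'}/r$. Because $u(b/N)\rho_b\ge2/r$, we obtain
\[
t_b\le6r^2+t_{b'}/2.
\]
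Induction from the top gives $t_b\le12r^2$ at every gate. Thus $c_et_e\le24r$ on internal edges, and descending through a block takes $O(r^2)$ expected updates. If $N$ is even, \eqref{eq:blind} also gives $t_{N/2}=O(r^2)$.

For $\sigma=1$, let $t_e^+$ be the expected upward passage time across $e$. Dropping the upward probability supplied by checks gives $c_et_e^+\le2\rho_{e-1}+c_{e-1}t_{e-1}^+$ for $b<e\le b'$. Since $c_b=0$, we have $c_et_e^+\le2M$. Ascending through a block therefore also takes $O(r^2)$ expected updates.

Let $Z$ be the set of states with at most $N-z$ wrong slots. By reflection, the expected time to reach $Z$ is at most
\[
O(N/r)\cdot O(r^2)+(N-z+1)\cdot4/u\le LN/\sqrt u
\]
for an absolute constant $L$. Inside $Z$, updates of both kinds write the true value. The remaining expected time is at most $N\log N+N$, proving (a).

For (b), choose $\sqrt u=\delta K/(16LN)$ and $S=\lceil4LN/(\delta\sqrt u)\rceil$. Draw the types of the first $S$ updates independently at rate $u$. The expected number of checks is at most $K/4+u\le K/3$, so the budget is exceeded with probability at most $1/3$. For $\sigma=0$, the probability of missing $Z$ is at most $\delta/4$. Hence, with probability at least $1/2$ over the schedule, the conditional probability of missing $Z$ is at most $\delta/2$.

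Some schedule has this property and respects the budget. By symmetry it also works for $\sigma=1$. A further $\lceil N\log(2N/\delta)\rceil$ ordinary updates visit every slot except with probability at most $\delta/2$. Since $S=O_\delta(N^2/K)$, this proves (b).
\end{proof}

By~\eqref{eq:lowerrisk}, the deadline in (b) has the optimal order even among adaptive policies. In this construction the scheduler observes nothing and the reader is never told which value is true.

\section{When the pulse cost cannot be improved}
\label{sec:rigid}
Say that a reader has \emph{resolution at most} $n$ if $\{0,\ldots,N\}$ can be partitioned into at most $n$ intervals, each labeled \emph{rising} or \emph{falling}, such that
\[
f_j\ge-n/N\ \text{ on rising intervals},\qquad f_j\le n/N\ \text{ on falling intervals}.
\]

\begin{theorem}[Resolution bound]
\label{thm:rigid}
If a reader of resolution at most $n$ attains $(K,T)$ with risk $\delta$, where $T\ge1$, then
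\[
K\ge N\log(2x_0)-O_\delta\bigl(\sqrt{nT}\bigr).
\]
\end{theorem}

\begin{proof}
We may assume $nT\le N^2$, since otherwise the claim is trivial. Intersect the intervals with $E=\{N-i_0+1,\ldots,i_0\}$, and put $v_e=\min\{\alpha_e,\beta_e\}$. Then
\[
v_e\le2,\qquad |v_{e+1}-v_e|\le4/N,\qquad \sum_{e\in E}v_e=2N\log(2x_0)+O(1).
\]
Let $L=\sqrt{T/n}$. For $e$ in one of the resulting intervals $I$, define $\chi_e=\min\{1,\operatorname{dist}(e,\mathbb Z\setminus I)/L\}$. Set $d_e=v_e\chi_e$ on rising intervals and $w_e=v_e\chi_e$ on falling intervals, with all other prices zero.

Consecutive terms of either sequence differ by at most $2/L+4/N$. Moreover,
\begin{align*}
D_jd_j-A_jd_{j+1}&=-f_jd_j+A_j(d_j-d_{j+1}),\\
A_jw_{j+1}-D_jw_j&=f_jw_j+A_j(w_{j+1}-w_j).
\end{align*}
The prices are therefore admissible for $\theta=2n/N+2/L+4/N$, and $\theta T\le8\sqrt{nT}$. Each interval has at most $2L$ indices with $\chi_e<1$, so $V\ge N\log(2x_0)-2\sqrt{nT}-O(1)$. Apply Lemma~\ref{lem:price}(c).
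\end{proof}

The bistable readers in Gupta's critical-window theorem have resolution at most $2$. The bound also applies to much larger classes.

\begin{proposition}[Monotone and sampling readers]
\label{prop:classes}
Let $N\ge2$. A monotone reader has resolution at most $4\sqrt N$. An $m$-report reader has resolution at most $\min\{m+1,\ 2\lceil\sqrt{2m\log N}\rceil\}$.
\end{proposition}

\begin{proof}
Monotonicity gives $f_{j'}\ge f_j-(j'-j)/N$ for $j'\ge j$. Divide the states into at most $2\sqrt N$ intervals of diameter at most $\sqrt N$. Split each just before its first state with positive drift, if there is one. The drift is nonpositive on the first part and at least $-1/\sqrt N$ on the second.

For an $m$-report reader, $g(x)-x$ has degree at most $m$, which gives the bound $m+1$. For the other bound, consider the even trigonometric polynomial $G(\xi)=g(\sin^2(\xi/2))$. For complex $\xi$ with imaginary part $v$, we have $|\sin(\xi/2)|^2+|\cos(\xi/2)|^2=\cosh v$. Thus~\eqref{eq:bern} gives
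\[
|G(\xi)|\le(\cosh v)^m\le\exp(mv^2/2).
\]
Shifting the contour to $v=-k/m$ bounds the $k$th Fourier coefficient by $\exp(-k^2/(2m))$. Truncating at $p=\lceil\sqrt{2m\log N}\rceil$ changes $G$ on the real line by at most
\[
(2m/p)\exp(-p^2/(2m))\le2p/N.
\]
The truncation is a polynomial $P$ of degree at most $p$ in $x=\sin^2(\xi/2)$. The function $P(x)-x$ is of one weak sign on each of at most $p+1\le2p$ intervals. Hence the resolution is at most $2p$.
\end{proof}

At fixed risk, $(1-o(1))N\log(2x_0)$ checks are therefore necessary for monotone readers when $T=o(N^{3/2})$, and for $m$-report readers when $T=o(N^2/\sqrt{m\log N})$. The first threshold is sharp, and the second is sharp up to the logarithmic factor.

\begin{proposition}[Savings beyond the thresholds]
\label{prop:sharp}
For every $\eps,\delta\in(0,1)$ there is a constant $B$ such that, for all large $N$:
\begin{enumerate}
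\item[(a)] a symmetric monotone reader attains $(\eps N,\ BN^{3/2})$ with risk $\delta$;
\item[(b)] for $\log N\le m\le N^2$, a symmetric $m$-report reader attains $\bigl(\eps N,\ B(N\log N+N^2/\sqrt m)\bigr)$ with risk $\delta$.
\end{enumerate}
\end{proposition}

These readers add a small sinusoidal drift to the voter rule $g(x)=x$, and the policy checks at the resulting barriers. Appendix~\ref{app:sharp} contains the proof.

\section{Scope and open questions}
The optimal reader uses the exact count of ones, is not monotone, and is tuned to the budget. It can also leave the register in permanent disagreement if verification stops inside a closed block. It establishes the limit of the update contract and is not a recommendation for a language-model reader. Section~\ref{sec:rigid} shows that a complicated response is unavoidable: with three reports, any fixed fractional saving requires $\Omega(N^2)$ updates.

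All results assume perfect checks, uniform targets, and a memoryless reader that ignores the old value of its target. They are asymptotic and give no certificate for a small register. Three quantitative questions remain. We have not determined the best constant without feedback. For a fixed positive risk, our upper and lower coefficients of $N^2/K$ differ by the factor $(1-\delta)^2$. For sampling readers, the two deadline thresholds differ by a factor of order $\sqrt{\log N}$.

\section{Conclusion}
The linear cost of a verification pulse can be exchanged for time. From a unanimous error, the least product of expected checks and expected time beyond $N\log N$ is asymptotic to $(3N\log3)^2$. Feedback affects the optimal deadline by at most a constant factor, whereas the resolution of the reader decides whether any saving is available. For monotone readers with deadlines $o(N^{3/2})$, Gupta's leading term is optimal among all policies.

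\appendix
\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
By Markov's inequality, it suffices to prove the bounds in mean with an arbitrarily small multiple of $N$ checks, and then end verification when the hard budget is spent.

Fix a small $\eta\in(0,1/8)$ and put $H=\eta^{-4}$. Then choose $\zeta>0$ sufficiently small in terms of $\eta$. Let $n=\lfloor\zeta\sqrt N\rfloor$ in case (a) and $n=\lfloor\zeta\sqrt m\rfloor$ in case (b). In both cases $n\to\infty$ and $\nu:=n/N\le\zeta$. We obtain $O(\eta N)$ expected checks, with an absolute implied constant, and $O_\eta(N\log N+N^2/n)$ expected updates.

\subsection{The readers}
Let $\eta_1=\eta-\eta^2/2$ and $\phi(x)=\min\{x/2,2H\nu\}$. Define
\[
F(x)=\begin{cases}
-\phi(x),&0\le x<\eta_1,\\
2\pi H\nu\,x(1-x)\sin(2\pi nx),&\eta_1\le x\le1-\eta_1,\\
\phi(1-x),&1-\eta_1<x\le1.
\end{cases}
\]
Then $F(1-x)=-F(x)$ and $|F|\le2H\nu$. On the middle interval, $|F'|\le20H\nu n$. For small $\zeta$, both jumps of $F$ are upward and $x+F(x)\in[0,1]$.

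In case (a), take $g(x)=x+F(x)$. This is nondecreasing because $\nu n\le\zeta^2$. In case (b), take $a_i=i/m+F(i/m)$ in~\eqref{eq:bern}. Both readers are symmetric.

Write $f(x)=g(x)-x$. Put $\psi(x)=\min\{x,\nu\}$ in case (a) and $\psi(x)=\min\{x,\nu,m\nu x\}$ in case (b). In both cases $\psi$ is nondecreasing and $\psi(x)\ge\nu x$. For large $N$ we claim
\begin{equation}
|f-F|\le20H\zeta\nu\ \text{ on }[\eta,1-\eta],\qquad
f\le-\psi/64\ \text{ on }[0,\eta-\eta^2].
\label{eq:driftbounds}
\end{equation}
This is immediate in case (a). In case (b), $f(x)=\E F(Y)$, where $mY$ is binomial with parameters $m$ and $x$. For $x\in[\eta,1-\eta]$,
\[
|f(x)-F(x)|\le20H\nu n\,\E|Y-x|+4H\nu\,\Prob(|Y-x|>\eta^2/2)
\le10H\zeta\nu+\frac{4H\nu}{m\eta^4}.
\]
Since $m\to\infty$, the first claim follows.

Now let $0<x\le\eta-\eta^2$. The Paley--Zygmund inequality gives
\[
\Prob(Y>x/2)\ge\frac{x^2}{4\E Y^2}\ge\tfrac18\min\{1,mx\}.
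\]
On this event $Y\ge\max\{x/2,1/m\}$. Considering $mx\ge1$ and $mx<1$ separately gives $\E\phi(Y)\ge\psi(x)/32$. By Chebyshev's inequality,
\[
f(x)\le-\E\phi(Y)+4H\nu\,\Prob(Y\ge\eta_1)
\le-\frac{\psi(x)}{32}+\frac{16H\nu x}{m\eta^4}.
\]
As $\nu x\le\psi(x)$, this proves~\eqref{eq:driftbounds}.

\subsection{The policy and its cost}
By symmetry it is enough to treat $\sigma=0$. Call the states $\lfloor i/\nu\rfloor$, $i\in\mathbb Z$, that lie in $[\eta N,(1-\eta)N]$ \emph{barriers}. Check at every barrier, at every state above the highest barrier, and at every state strictly between $(\eta-\eta^2)N$ and the lowest barrier. The downward passages from these states cost
\[
O\bigl(\eta N+N/(\eta n)+n/\eta\bigr)=O(\eta N)
\]
checks in total, provided $\zeta\le\eta^2$. At all other positive states the passage costs satisfy~\eqref{eq:passage}.

Consider consecutive barriers $b<b'$. Set $c_{b'}=1$ and $c_e=c_{e+1}D_e/A_e$ for $b<e<b'$. By~\eqref{eq:driftbounds}, with $x=e/N$,
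\[
\log\frac{A_e}{D_e}=\log\frac{1+f(x)/x}{1-f(x)/(1-x)}
=2\pi H\nu\sin(2\pi\nu e)+O_\eta(\zeta\nu).
\]
There are at most $1/\nu+1$ such terms, and $\nu b'$ is within $\nu$ of an integer. Summation gives
\[
\log c_e=H\bigl(1-\cos(2\pi\nu e)\bigr)+O_\eta(\zeta).
\]
Take $\zeta$ small enough that this error is at most $\log2$ in absolute value, that $D_e\ge\eta/2$, and that $\nu\sqrt H\le1$. Solving~\eqref{eq:passage} yields
\[
k_e=\frac{\alpha_{b'}}{c_e}\le\frac2\eta\exp\{-H(1-\cos(2\pi\nu e))\},\qquad
t_e=\frac1{c_e}\sum_{j=e}^{b'-1}\frac{c_j}{D_j}=O_\eta(1/\nu).
\]
The inequality $1-\cos(2\pi s)\ge8\operatorname{dist}(s,\mathbb Z)^2$ bounds the sum of $k_e$ between two barriers by $O(1/(\eta\nu\sqrt H))$. There are at most $n$ such intervals. Together they cost $O(N/(\eta\sqrt H))=O(\eta N)$ checks and $O_\eta(N^2/n)$ ordinary updates.

Finally let $1\le e\le j_*:=\lfloor(\eta-\eta^2)N\rfloor$. State $j_*+1$ is checked, so $k_{j_*+1}\le2/\eta$ and $t_{j_*+1}=0$. By~\eqref{eq:driftbounds},
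\[
D_e-A_e\ge\psi(e/N)/64\ge\nu D_e/64.
\]
The first recursion in~\eqref{eq:passage} gives $k_e\le(1-\nu/64)k_{e+1}$, so these edges cost $O(1/(\eta\nu))=o(N)$ checks. Since $\psi$ is nondecreasing, downward induction in the second recursion gives $t_e\le64/\psi(e/N)$. Using $m\ge\log N$ in case (b), we obtain
\[
\sum_{e\le j_*}t_e=O(N\log N+N^2/n).
\]
Adding the three contributions and choosing $\eta$ small proves the proposition.\qed

\end{document}
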